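# Sharp Limits on Path-Following for Degenerate Linear Programs in Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual interior-point methods usually stall on degenerate linear programs when the duality measure $\mu$ reaches the unit roundoff $\mathbf u$. We determine how much further they can go. We consider methods that take a common primal and dual step along the standard direction, use the computed residuals, remain in a wide neighborhood of the central path, and never increase $\mu$. The problem may be any degenerate one with full row rank, strictly feasible points, and a nontrivial optimal partition. From a feasible start near the solution set, worst-case errors of size $\mathbf u$ force every such method to take at least order $(\mathbf u/\varepsilon)^2$ iterations to reach $\mu\le\varepsilon\ll\mathbf u$, and they keep $\mu$ above a multiple of $\mathbf u^{3/2}$. This happens even if the linear systems are solved exactly. A simple step rule matches both bounds. It does so with an exact solver and, when the basic columns have full rank, with the floating-point Bunch-Parlett factorization. Finally, we give a problem in eight variables, with coefficients depending on $\mathbf u$, on which rounding to nearest enforces the iteration bound down to order $\mathbf u^{3/2}$.

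## 1 Introduction

We study the last iterations of a primal-dual interior-point method for linear programming in floating-point arithmetic. Wright [14] showed that on a nondegenerate problem, standard factorizations of the augmented system give useful steps however small the duality measure $\mu$ becomes. His experiments on degenerate problems ended differently: progress all but ceased soon after $\mu$ passed the unit roundoff $\mathbf u$. He attributed this to errors in the computed residuals [14, Section 9] and suggested that his results are tight in this respect.

That explanation concerns a single step. It leaves open whether well-chosen centering parameters and step lengths can restore fast convergence, and it does not identify the smallest attainable $\mu$. We answer both questions for methods that keep their iterates in a wide neighborhood of the central path. Under Assumption 1 below, and from a feasible, central starting point with small $\mu$, we prove the following.

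1. On every degenerate problem, errors of $\pm\mathbf u$ in one residual component force at least order $(\mathbf u/\varepsilon)^2$ iterations before $\mu\le\varepsilon$, for $\mathbf u^{3/2}\le\varepsilon\ll\mathbf u$. If the updates also incur worst-case relative errors of size $\mathbf u$, then $\mu$ never falls below a multiple of $\mathbf u^{3/2}$ (Theorem 5.1).

2. Step lengths proportional to $\mu^2/(\mu+\mathbf u)^2$ match both bounds, whatever the rounding errors. This holds if the augmented system is solved exactly, or if the basic columns have full rank and the Bunch-Parlett factorization is used (Theorem 6.2).

3. On an explicit problem whose coefficients depend on $\mathbf u$, the iteration bound holds for actual binary arithmetic with rounding to nearest, down to $\varepsilon$ of order $\mathbf u^{3/2}$ (Theorem 7.1).

In the worst case, then, the best step rule gives $\mu_k\approx\mathbf u/\sqrt k$ at the $k$th iteration after $\mu$ reaches $\mathbf u$, and this continues for about $1/\mathbf u$ iterations.

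The exponents have a simple origin. A step of length $\alpha$ changes some pair $x_i,s_i$ by opposite relative amounts of size $\alpha\mathbf u/\mu$. Their product loses a fraction $(\alpha\mathbf u/\mu)^2$, while centering restores only $O(\alpha)$. Hence $\alpha$ must be $O(\mu^2/\mathbf u^2)$ on average, far less than the step $\mu/\mathbf u$ to the boundary. At $\mu\approx\mathbf u^{3/2}$, the useful part of such a step is no larger than a rounding error. The main difficulty is to exclude two escapes: the method might jump over this range in one superlinear step, or drift toward a vertex of a nearby nondegenerate problem.

As in [14], we measure progress by $\mu$; the residuals need not fall below $\mathbf u$. Our lower bounds do not cover higher-order correctors, unequal primal and dual steps, methods that ignore centrality, or methods that replace small residuals by zero.

The closest later work is that of Wright [16], who treats nonlinear programs with nonunique multipliers. He shows that the largest errors in the step lie in a null space, and that the steps remain effective while the distance to the solution set is well above $\mathbf u$. Further analyses of step accuracy are given by Forsgren, Gill, and Shinnerl [4], M. H. Wright [13], Wright [15], and Morini and Simoncini [8]. Dezfulian and Wächter [3] study a barrier method for bound-constrained problems with persistent noise; their local theory assumes nondegeneracy. Gleixner and Steffy [5] obtain arbitrary accuracy from a limited-precision solver, but they compute residuals exactly.

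Allamigeon, Benchimol, Gaubert, and Joswig [1] prove iteration lower bounds for the same neighborhood in exact arithmetic, using special problems with very large coefficients. We know of no earlier iteration lower bound caused by roundoff for these methods.

## 2 Path-Following Methods

The primal and dual problems are

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda : A^T\lambda+s=c,\ s\ge0\},\tag{1}$$

where $A$ is $m\times n$. For an iterate $(\lambda,x,s)$ with $(x,s)>0$, let $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and

$$\mu=x^Ts/n,\qquad r_b=Ax-b,\qquad r_c=A^T\lambda+s-c,\qquad r=\|r_b\|+\|r_c\|.$$

Let $e$ be the vector of ones. Given $\sigma\in[0,1]$, we put $v=s-\sigma\mu X^{-1}e$ and find the search direction from

$$\begin{bmatrix}0&A\\A^T&-X^{-1}S\end{bmatrix}\begin{bmatrix}\Delta\lambda\\ \Delta x\end{bmatrix}=\begin{bmatrix}-r_b\\-r_c+v\end{bmatrix},\tag{2a}$$

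$$\Delta s=-v-X^{-1}S\Delta x.\tag{2b}$$

For a step length $\alpha\in[0,1]$, the next iterate is

$$(\lambda^+,x^+,s^+)=(\lambda,x,s)+\alpha(\Delta\lambda,\Delta x,\Delta s).\tag{3}$$

These calculations are subject to error. The standard model of floating-point arithmetic is

$$fl(a\ \mathrm{op}\ a')=(a\ \mathrm{op}\ a')(1+\epsilon),\qquad|\epsilon|\le\mathbf u.\tag{4}$$

We ignore underflow and overflow. The symbols $x$, $s$, $x^+$, and $s^+$ always denote stored values, and $\mu$, $r_b$, and $r_c$ denote exact functions of the stored values.

Norms are Euclidean. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and on the parameter $\gamma$ below. They never depend on $\mathbf u$, the iteration, or the choices of $\sigma$ and $\alpha$.

## 3 Definitions and Assumptions

Fix any $\gamma\in(0,1)$.

**Definition 1** *A sequence of iterates, or run, is* admissible *if $\mu$ never increases and every iterate satisfies*

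$$(x,s)>0,\qquad x_is_i\ge\gamma\mu\quad(i=1,\dots,n).\tag{5}$$

There is no other restriction on how $\sigma$ and $\alpha$ are chosen.

Let $(\lambda^*,x^*,s^*)$ be a strictly complementary solution. Let $\mathcal B$ and $\mathcal N$ be the supports of $x^*$ and $s^*$, and let $B$ and $N$ be the corresponding column submatrices of $A$.

**Assumption 1** *The matrix $A$ has full row rank, there is a feasible $(\bar\lambda,\bar x,\bar s)$ with $(\bar x,\bar s)>0$, and both $\mathcal B$ and $\mathcal N$ are nonempty.*

The last requirement excludes only $b=0$ and $c\in\operatorname{range}(A^T)$. The problem is *degenerate* unless $B$ is square and nonsingular. Equivalently, it is degenerate if its primal-dual solution is not unique.

Let $\Pi_b$ and $\Pi_c$ be the orthogonal projectors onto the null spaces of $B^T$ and $B$. Since $b=Bx_B^*$ and $c_B=B^T\lambda^*$, we have

$$R:=\|\Pi_br_b\|+\|\Pi_c(r_c)_B\|=\|\Pi_bNx_N\|+\|\Pi_cs_B\|.\tag{6}$$

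We can also write

$$r_b=By+\Pi_br_b,\qquad(r_c)_B=B^Ty'+\Pi_c(r_c)_B,\qquad y,y'=O(r).\tag{7}$$

The first lemma adapts a familiar argument; see Güler and Ye [6].

**Lemma 3.1** *Under Assumption 1, there is a constant $C_0$ such that whenever $(x,s)>0$ and $\mu$ and $r$ are sufficiently small,*

$$\|(\lambda,x,s)\|\le C_0,\qquad\|x_N\|+\|s_B\|\le C_0(\mu+R).$$

*Proof.* Put $\tilde x=\bar x+A^\dagger r_b\ge\bar x/2$ and $\tilde s=\bar s+r_c\ge\bar s/2$. Then $(x-\tilde x)^T(s-\tilde s)=0$, so $\tilde s^Tx+\tilde x^Ts=n\mu+\tilde x^T\tilde s$. This bounds $x$ and $s$, and hence $\lambda$.

Now put instead $\tilde x=(x_B^*+y,0)$, $\tilde\lambda=\lambda^*+y'$, and $\tilde s=(0,s_N^*+(r_c)_N-N^Ty')$. By (7),

$$A(x-\tilde x)=\Pi_br_b,\qquad A^T(\lambda-\tilde\lambda)+s-\tilde s=(\Pi_c(r_c)_B,0).$$

Thus $(x-\tilde x)^T(s-\tilde s)=O(R)$, that is, $\tilde x_B^Ts_B+\tilde s_N^Tx_N=n\mu+O(R)$. The result follows because $\tilde x_B\ge x_B^*/2$ and $\tilde s_N\ge s_N^*/2$. ■

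We also use a theorem of Stewart [9] and Todd [10].

**Lemma 3.2** *For each subspace $V\subset\mathbb R^n$ there is a constant $\chi$ such that, for every vector $g$ and positive diagonal matrix $D$, the minimizer of $\|Dz\|$ over $z\in g+V$ satisfies $\|z\|\le\chi\|g\|$.*

## 4 Centrality and Iteration Counts

We describe a step by its relative changes $p,q$ and their size $h$:

$$x_i^+=x_i(1+p_i),\qquad s_i^+=s_i(1+q_i),\qquad h=\|(p,q)\|.$$

Fix an index $\ell$. We consider steps for which some $\nu\in[0,1]$ satisfies

$$p_i+q_i\le\nu\quad(i=1,\dots,n),\qquad(1+p_\ell)(1+q_\ell)\ge\exp(-\nu).\tag{8}$$

Let $\Lambda=\log(n/\gamma)$. The next proof uses a variant of the centrality term in the Tanabe-Todd-Ye potential [11].

**Lemma 4.1** *Suppose that the steps $k_0\le k<k_1$ of an admissible run satisfy (8), and let $V=\sum_k\nu_k$. Then*

$$\sum_kh_k^2\le12n(V+\Lambda),\qquad\mu_{k_1}\ge\exp(-V-\Lambda)\,\mu_{k_0}.\tag{9}$$

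*Proof.* Let $\Phi=\sum_i\log\big(x_is_i/(x_\ell s_\ell)\big)$. By (5), $|\Phi|\le n\Lambda$. Positivity and (8) place every $p_i$ and $q_i$ in $(-1,2)$, where $\log(1+z)\le z-z^2/6$. Therefore

$$\Phi^+-\Phi\le2n\nu-h^2/6.$$

Summing gives the first inequality. For the second, the product $x_\ell s_\ell$ starts at $\gamma\mu_{k_0}$ or more, ends at $n\mu_{k_1}$ or less, and is multiplied by at least $\exp(-V)$. ■

**Theorem 4.2** *Given $\kappa\in(0,1)$ and $M\ge1$, there is $\kappa'>0$ with the following property. Let $\mathbf u^{3/2}\le\varepsilon\le\kappa'\mathbf u$, and let $k_1$ be the first index with $\mu_{k_1}\le\varepsilon$ in an admissible run with $\mu_0\ge\mathbf u$. Suppose that all earlier steps satisfy*

$$\mu^+\ge\kappa\min(\mu,\mathbf u),\tag{10}$$

*and that those with $\mu\le\kappa\mathbf u$ satisfy (8) with*

$$\nu\le M(h\mu/\mathbf u+\mathbf u).\tag{11}$$

*Then $k_1\ge\kappa'(\mathbf u/\varepsilon)^2$.*

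*Proof.* Let $\Gamma=\exp(2\Lambda)/\kappa$, and require $\kappa'\le\kappa/\Gamma$. Let $k_0$ be the first index with $\mu_{k_0}\le\Gamma\varepsilon$. Then $k_0\ge1$, and (10) gives $\mu_{k_0}\ge\exp(2\Lambda)\varepsilon$.

Apply Lemma 4.1 to the $J=k_1-k_0$ steps that follow. The second part of (9) gives $V\ge\Lambda$, so the first gives $\sum h_k^2\le24nV$. By (11) and the Cauchy-Schwarz inequality,

$$V\le M\Gamma(\varepsilon/\mathbf u)\sqrt{24nJV}+M\mathbf uJ.$$

One of the two terms is at least $V/2$, so

$$J\ge\min\left\{\frac{\Lambda}{96nM^2\Gamma^2}\Big(\frac{\mathbf u}{\varepsilon}\Big)^2,\ \frac{\Lambda}{2M\mathbf u}\right\}.$$

Finally, $1/\mathbf u\ge(\mathbf u/\varepsilon)^2$. ■

## 5 A Lower Bound for Degenerate Problems

Condition 1 of [14] allows errors of order $\mathbf u$ in the right-hand side of (2a), as well as errors in the matrix. We use only the former.

**Theorem 5.1** *Suppose that Assumption 1 holds and the problem is degenerate. There are constants $\kappa,\bar\mu>0$, and a rule that adds $\pm\mathbf u$ to one fixed component of $(r_b,r_c)$ at each iteration, such that the following hold for every admissible run from a feasible point with $\mathbf u\le\mu_0\le\bar\mu$.*

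*(a) If all other calculations are exact and $\mathbf u^{3/2}\le\varepsilon\le\kappa\mathbf u$, then $\mu_k\le\varepsilon$ implies $k\ge\kappa(\mathbf u/\varepsilon)^2$.*

*(b) There is a further rule, introducing relative errors of at most $\mathbf u$ in the components of $x^+$ and $s^+$, under which the bound in (a) still holds and $\mu_k\ge\kappa\mathbf u^{3/2}$ for all $k$.*

### Choice of the errors

Let $W$ be the null space of $A$, and let $e_j$ denote the $j$th unit vector. Suppose first that $B$ has dependent columns. Choose $d\in W$ and $j\in\mathcal B$ with $d_N=0$ and $d_j=1$, and put $g=e_j$. At each iterate, define $\theta=d^Ts$ and replace $r_c$ by $r_c+\xi g$, where

$$\xi=\mathbf u\ \text{ if }\theta\ge0,\qquad\xi=-\mathbf u\ \text{ if }\theta<0.$$

We maintain the relations $x\in x^*+W$ and $s\in s^*+\theta g+W^\perp$, which hold initially with $\theta=0$. Whatever the value of $\lambda$, the direction is determined by

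$$\Delta x\in W,\qquad\Delta s\in-(\theta+\xi)g+W^\perp,\qquad S\Delta x+X\Delta s=\sigma\mu e-XSe.$$

Split it into two parts. The first, $(\Delta x^0,\Delta s^0)\in W\times W^\perp$, satisfies the last equation by itself. The remainder $(\Delta x^1,\Delta s^1)$ satisfies $S\Delta x^1+X\Delta s^1=0$. Orthogonality and (5) give

$$\|X^{-1}\Delta x^0\|^2+\|S^{-1}\Delta s^0\|^2\le\frac{\|(XS)^{-1/2}(\sigma\mu e-XSe)\|^2}{\gamma\mu}\le\frac n{\gamma^2}.\tag{12}$$

The stored iterate is

$$(x^+,s^+)=(x,s)+\beta(\Delta x^0,\Delta s^0)+\alpha(\Delta x^1,\Delta s^1).$$

In part (a), $\beta=\alpha$. In part (b), we take $\beta=0$ whenever this changes every component of the exact update by a relative amount of at most $\mathbf u$, and $\beta=\alpha$ otherwise. Both choices preserve the relations above, with

$$\theta^+=(1-\alpha)\theta-\alpha\xi.\tag{13}$$

In particular, $|\theta|\le\mathbf u$ throughout. With $\omega=1-\beta+\beta\sigma$, we also have

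$$\max(p_i,q_i)<1+p_i+q_i=1-\beta+\frac{\beta\sigma\mu}{x_is_i}\le\frac\omega\gamma\le\frac1\gamma.\tag{14}$$

If the columns of $B$ are independent, its rows are dependent. Choose $z$ and $j$ with $B^Tz=0$ and $z_j=1$. Put $d=A^Tz$, take $g$ with $Ag=e_j$, set $\theta=d^Tx$, and add $\xi e_j$ to $r_b$. This gives the same relations with $(x,W,\mathcal B)$ and $(s,W^\perp,\mathcal N)$ interchanged. The argument below is unaffected by this interchange, so we treat only the first case.

### Keeping the iterates away from the vertices

Let $\pi=x_N^Ts_N$, so that $\gamma\mu\le\pi\le n\mu$. The next lemma shows that the accumulated error $\theta$ stays of order $\mu$, even when each individual error is much larger.

**Lemma 5.2** *There is a constant $K\ge1$ such that, if $\bar\mu$ is small enough, $|\theta|\le K\pi$ at every iterate. Moreover, $s_B=O(\mu)$, $(p_N,q_N)=O(\alpha)$, and*

$$\pi^+\ge\max\{(1-\alpha)\pi,\ \gamma\omega\mu\}-O\big(\alpha^2\mu(\mu+\mathbf u)\big).\tag{15}$$

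*Proof.* We use induction. Constants in $O(\cdot)$ may depend on $K$, but the named constants do not. We choose $\bar\mu$ after $K$.

Suppose $|\theta|\le K\pi$. Apply Lemma 3.1 with a multiplier for which the dual residual is $\theta g$. It gives $x_N,s_B=O(\mu)$, and then (5) gives $s_N^{\vphantom{T}}=\Theta(1)$ componentwise.

Since $XS^{-1}\Delta s^1=-\Delta x^1\in W$, the vector $\Delta s^1$ minimizes $\|(XS^{-1})^{1/2}z\|$ over $-(\theta+\xi)g+W^\perp$. Lemma 3.2 gives $\Delta s^1=O(\mathbf u)$, so

$$X_N^{-1}\Delta x_N^1=-S_N^{-1}\Delta s_N^1=O(\mathbf u).$$

Together with (12), this proves $(p_N,q_N)=O(\alpha)$.

By (12), $\Delta s_B^0$ and $\Delta x_N^0$ are $O(\mu)$. Let $z$ be the shortest vector in $W^\perp$ with $z_B=\Delta s_B^0$. It depends linearly on $\Delta s_B^0$, so $z=O(\mu)$. Since $\Delta x^0$ is orthogonal to $\Delta s^0-z$,

$$(\Delta x_N^0)^T\Delta s_N^0=(\Delta x_N^0)^Tz_N=O(\mu^2).$$

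The other three quadratic terms in $\pi^+$ are $O(\alpha^2\mu\mathbf u)$. Hence

$$\pi^+=(1-\beta)\pi+\beta\sigma|\mathcal N|\mu+O\big(\alpha^2\mu(\mu+\mathbf u)\big),$$

which implies (15). It remains to prove $|\theta^+|\le K\pi^+$.

*Case 1: $\theta\theta^+>0$.* By (13), $|\theta^+|=(1-\alpha)|\theta|-\alpha\mathbf u$, and so $\alpha<1/2$. If $\pi\ge4\mathbf u$, then (15) gives $\pi^+\ge\pi/4\ge\mathbf u\ge|\theta^+|$. Otherwise $\mu=O(\mathbf u)$, and (15) gives

$$K\pi^+\ge(1-\alpha)|\theta|-O(\alpha\mathbf u^2)\ge|\theta^+|.$$

*Case 2: $\theta\theta^+\le0$.* Some point $(x',s')=(1-t)(x,s)+t(x^+,s^+)$ with $t\in[0,1]$ has $d^Ts'=0$ and is therefore feasible. Its products are

$$x_i's_i'=(1-t)^2x_is_i+t^2x_i^+s_i^++t(1-t)\big[(2-\beta)x_is_i+\beta\sigma\mu\big].$$

Each of the three terms is at least $\gamma$ times its average over $i$. Thus $(x',s')$ satisfies (5), and its duality measure is $\mu'\le\mu$. Lemma 3.1 gives $\|s_B'\|\le C_0\mu'$, and hence $x_i'\ge\gamma/C_0$ for $i\in\mathcal B$. By (14), $s^+\le(1+1/\gamma)s$, and so $s^+\le(1+1/\gamma)s'$. Therefore

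$$\|s_B^+\|\le(1+1/\gamma)C_0\mu.\tag{16}$$

If $x_i^+\ge\gamma/(2C_0)$ for all $i\in\mathcal B$, then $s_i^+\le n\mu^+/x_i^+\le2nC_0\pi^+/\gamma^2$ for these indices.

Otherwise, some component of $(x^+-x')_B$ is below $-\gamma/(2C_0)$. Since $x^+-x'\in W$ and $\bar s-s^*\in W^\perp$,

$$\bar s_B^T(x^+-x')_B=-(\bar s-s^*)_N^T(x^+-x')_N=O(\mu).$$

As $\bar s_B>0$, another index $i\in\mathcal B$ has $x_i^+-x_i'\ge\kappa_1$, for a constant $\kappa_1>0$. Then $x_i^+-x_i\ge\kappa_1$, so $p_i\ge\kappa_1/C_0$. Now (14) gives $\omega\ge\gamma\kappa_1/C_0$, and (15) gives $\pi^+\ge\gamma^2\kappa_1\mu/(2C_0)$. We combine this with (16).

In either event, $\|s_B^+\|\le C'\pi^+$ with $C'$ independent of $K$. Since $|\theta^+|\le\|d\|\,\|s_B^+\|$, the choice $K=\max(1,C'\|d\|)$ completes the induction. ■

*Proof of Theorem 5.1.* If $\alpha\le3/4$, then (15) gives $\pi^+\ge\pi/8$. If $\alpha>3/4$, then (13) gives $K\pi^+\ge|\theta^+|\ge\mathbf u/2$. Hence (10) holds for a suitable constant.

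Next, $\alpha\mathbf u\le|\theta^+-\theta|\le\|d\|\,\|s_B\|\,h$, so

$$\alpha=O(h\mu/\mathbf u).\tag{17}$$

By (14), $h=O(1)$, so $\alpha$ is small when $\mu/\mathbf u$ is small. Take $\ell\in\mathcal N$. By (14) and Lemma 5.2,

$$p_i+q_i\le\beta/\gamma,\qquad(1+p_\ell)(1+q_\ell)\ge1-\beta-O(\alpha^2).$$

For small $\mu/\mathbf u$, condition (8) therefore holds with $\nu=O(\beta+\alpha^2)$. Now (17) gives (11), and Theorem 4.2 proves the iteration bound in both parts.

For the rest of (b), consider a step with $\beta=\alpha>0$. If $h\le1/2$, then by (12), taking $\beta=0$ would have changed each component by a relative amount of at most $2\alpha\sqrt n/\gamma$. This quantity must exceed $\mathbf u$, so $\beta=O(\alpha^2/\mathbf u)$. If $h>1/2$, then (17) gives $\beta=O(h^2\mu/\mathbf u)$. Thus all steps with small $\mu/\mathbf u$ have

$$\nu=O\big(h^2(\mu^2/\mathbf u^3+\mu/\mathbf u)\big).$$

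Choose $\kappa_2\in(0,1)$ so that $\nu\le h^2/(24n)$ whenever $\mu\le\kappa_2\mathbf u^{3/2}$. Let $k_0$ be the first index in this range, if there is one. By (10), $\mu_{k_0}=\Theta(\mathbf u^{3/2})$. For any $k_1>k_0$, the first part of (9) gives $V\le(V+\Lambda)/2$. Hence $V\le\Lambda$ and $\mu_{k_1}\ge\exp(-2\Lambda)\mu_{k_0}$. ■

If $c_j\ne0$, these errors can be produced within the model (4). Indeed,

$$r_c^+=(1-\alpha)r_c-\alpha\xi e_j-(\alpha-\beta)\Delta s^0,$$

so $(r_c)_B=O(\mu_0)$ and $(A^T\lambda)_j=c_j+O(\mu_0)$. Giving every product $A_{ij}\lambda_i$ the same relative error then produces any error up to $|c_j|\mathbf u/2$ in $(r_c)_j$. The interchanged case needs $b_j\ne0$ instead. We apply the theorem with $\mathbf u$ replaced by a suitable fixed fraction of $\mathbf u$. In particular, both lower bounds hold in the model (4) whenever $b$ and $c$ have no zero entries.

## 6 Attaining the Bounds with the Bunch-Parlett Factorization

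We now allow arbitrary errors of the form (4) in the right-hand side of (2a), in (2b), and in (3). For the solution of (2a), we assume the following.

**Assumption 2** *Either (i) the system (2a) is solved exactly for the computed right-hand side, or (ii) $B$ has rank $\min(m,|\mathcal B|)$ and (2a) is solved in floating-point arithmetic by the Bunch-Parlett method [2]. In case (ii), systems involving a $2\times2$ pivot are solved by Gaussian elimination with partial pivoting.*

The rank condition in (ii) is the one used for degenerate problems in [14]. Define

$$\tau=\mu+\mathbf u,\qquad\rho=\tau/\mu,\qquad\delta=\max(r,\mu,\mathbf u\rho^2).$$

The smallest singular value of the matrix in (2a) can be of order $\mu\ll\mathbf u$, so a backward error bound of $O(\mathbf u)$ is not enough. The finer analysis needed for the next lemma is in the Appendix.

**Lemma 6.1** *Under Assumptions 1 and 2, there is a constant $C_1$ with the following property. Let $K$ be given. Suppose that an iterate satisfies (5) and $\|x_N\|+\|s_B\|\le K\tau$, and that $\delta$ is sufficiently small, depending on $K$. Then the computed direction exists, and*

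$$(\Delta\lambda,X^{-1}\Delta x,S^{-1}\Delta s)=O(\rho),\tag{18a}$$

$$S\Delta x+X\Delta s=\sigma\mu e-XSe+O(\mathbf u\rho\mu),\tag{18b}$$

$$(A\Delta x+r_b,\ A^T\Delta\lambda+\Delta s+r_c)=O(\mathbf u\rho),\tag{18c}$$

$$\|\Pi_b(A\Delta x+r_b)\|+\|\Pi_c(\Delta s_B+(r_c)_B)\|\le C_1\mathbf u.\tag{18d}$$

*If $|\mathcal B|<m$ and $\hat r_b$ is the computed residual, then also*

$$A\Delta x=-\hat r_b+O(\delta\mathbf u).\tag{18e}$$

*The constants in $O(\cdot)$ may depend on $K$, but $C_1$ does not.*

**Theorem 6.2** *Under Assumptions 1 and 2, there are constants $a,C,\bar\mu>0$ for which the following holds. Start from a point satisfying (5), $r\le\mu_0$, and $\mathbf u\le\mu_0\le\bar\mu$. At each iteration take*

$$\sigma=1/2,\qquad a/(2\rho^2)\le\alpha\le a/\rho^2.$$

*If $C\mathbf u^{3/2}\le\varepsilon\le\mathbf u$, the run reaches $\mu\le\varepsilon$ within*

$$C\big(\log(\mu_0/\mathbf u)+(\mathbf u/\varepsilon)^2\big)$$

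*iterations. Until then it is admissible and satisfies $r=O(\mu+\mathbf u\rho^2)$.*

*Proof.* Put $K_1=4(C_1+1)$ and $K=C_0(1+K_1)$. We maintain (5) together with

$$R\le K_1\tau,\qquad r\le\mu+(2C_2/a)\mathbf u\rho^2,\tag{19}$$

where $C_2$ is defined below. In the induction, constants in $O(\cdot)$ do not depend on $a\le1$. We choose $a$ first, and then $C$ and $\bar\mu$.

While $\mu>\varepsilon$ we have $\mathbf u\rho^2\le4/C^2$. Hence $\delta$ and $\mathbf u/\alpha$ can be made as small as we wish, and Lemmas 3.1 and 6.1 apply.

For small $a$, (18a) shows that $(x^+,s^+)>0$. Rounding in (3) changes $x_i^+$ by $O(\mathbf u)x_i$, $s_i^+$ by $O(\mathbf u)s_i$, and $\lambda^+$ by $O(\mathbf u)$. By (18a) and (18b),

$$x_i^+s_i^+=(1-\alpha)x_is_i+\alpha\mu/2+O\big(\alpha\mu(a+\mathbf u/\alpha)\big).$$

We make the last term at most $(1-\gamma)\alpha\mu/4$ in magnitude. Then (5) holds at the new point, and

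$$(1-3\alpha/4)\mu\le\mu^+\le(1-\alpha/4)\mu.\tag{20}$$

By (18c), $r^+\le(1-\alpha)r+C_2\mathbf u$ for some constant $C_2$. Since $\alpha\rho^2\ge a/2$ and $\rho^+\ge\rho$, the second part of (19) is preserved.

By (6), rounding in (3) affects $R$ only through $x_N$ and $s_B$, where the errors are $O(\mathbf u\tau)$. With (18d) and (20), we obtain

$$R^+\le(1-\alpha)R+C_1\alpha\mathbf u+O(\mathbf u\tau)\le K_1(1-3\alpha/4)\tau\le K_1\tau^+.$$

This completes the induction.

By (20), halving $\mu$ takes $O(\rho^2)$ iterations. This is $O(1)$ while $\mu\ge\mathbf u$. The later halvings contribute a geometric series with sum $O((\mathbf u/\varepsilon)^2)$. ■

The constants in Lemma 3.1 and in this section depend on the problem only through the dimensions and bounds on the following: the data, $A^\dagger$, $B^\dagger$, the two points $(\bar\lambda,\bar x,\bar s)$ and $(\lambda^*,x^*,s^*)$, and the reciprocals of the entries of $\bar x$, $\bar s$, $x_B^*$, and $s_N^*$.

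## 7 An Example with Rounding to Nearest

The errors in Section 5 were chosen with knowledge of the iterate. We now show that ordinary rounding can behave in the same way. Consider binary arithmetic with rounding to nearest and any rule for ties. Floating-point numbers are spaced $\mathbf u$ apart in $[1/2,1]$ and $2\mathbf u$ apart in $[1,2]$. The problem is

$$\begin{aligned}\min\ &x_2+x_3\quad\text{subject to }x\ge0,\\&\mathbf ux_1+x_2-x_3+x_4-\tfrac34\mathbf ux_5-\tfrac34\mathbf ux_6-\tfrac34\mathbf ux_7-\tfrac34\mathbf ux_8=1-2\mathbf u,\\&x_i=1\quad(i=1,4,5,6,7,8).\end{aligned}\tag{21}$$

Its data are floating-point numbers, and its feasible points have $x_2=x_3$. Thus $\mathcal N=\{2,3\}$, and $B$ is a $7\times6$ matrix containing an identity.

For a floating-point number $\mu_0$, we start from

$$x_B=e,\qquad s_B=\mu_0e,\qquad x_2=x_3=\mu_0,\qquad s_2=s_3=1,$$

with multiplier $0$ for the first constraint and $-\mu_0$ for the others. This point lies on the central path. Setting $\mu_0=1$ and $\mu_0=0$ gives a strictly feasible point and a strictly complementary solution. Hence the constants of Section 6 can be taken independent of $\mathbf u$.

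**Theorem 7.1** *Let all calculations for (21) be rounded to nearest. Evaluate each component of $r_b$ by summing the row of $Ax$ from left to right and then subtracting $b_i$, and solve (2a) as in Assumption 2(ii). There are constants $\kappa,C,\bar\mu>0$, depending only on $\gamma$, such that if $\mathbf u\le\mu_0\le\bar\mu$ and $C\mathbf u^{3/2}\le\varepsilon\le\kappa\mathbf u$, every admissible run from the point above needs at least $\kappa(\mathbf u/\varepsilon)^2$ iterations to reach $\mu\le\varepsilon$.*

*Proof.* Since $1/\mathbf u\ge(\mathbf u/\varepsilon)^2$, it suffices to consider steps with $\mu>\varepsilon$ and $k\le\kappa_0/\mathbf u$, for a small constant $\kappa_0$. We prove by induction that

$$x_B=e,\qquad\min(s_2,s_3)\ge\kappa_1,\qquad r\le C_2k\mathbf u,\tag{22}$$

where $\kappa_1$ is a function of $\gamma$ specified below. The constant $C_2$ and those in $O(\cdot)$ depend only on $\gamma$ and $\kappa_1$. By choosing $\kappa_0$, $C$, and $\bar\mu$ afterward, we make $\delta$ as small as needed.

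Assume (22), and put $t=x_2-x_3$ and $\zeta=s_2+s_3-2=(r_c)_2+(r_c)_3$. Then $|\zeta|\le2\delta$ and $x_N,s_B=O(\mu)$, so Lemma 6.1 applies.

*The computed residual.* The last six components of $\hat r_b$ are zero. In the first component, which we call $\hat r$, all products are exact. The sum of the first three terms is computed as $\mathbf u+t'$, where $t'=t+O(\mathbf u\tau)$. The next partial sum is $w=fl(1+\mathbf u+t')$. There are two possibilities.

- $w\ge1+2\mathbf u$, which always holds if $t'>0$. Each subtraction of $\frac34\mathbf u$ leaves the sum unchanged. Since $w\ge1+t'$,
$$\hat r=w-1+2\mathbf u\ge\max(4\mathbf u,\ t'+2\mathbf u).$$
- $w\le1$, which always holds if $t'<0$. Each subtraction lowers the sum by $\mathbf u$. Since $w\le1+t'+\frac32\mathbf u$,
$$\hat r=w-1-2\mathbf u\le\min(-2\mathbf u,\ t'-\mathbf u/2).$$

By (18e), $\Delta x_B=O(\delta\mathbf u)$, so $x_B^+$ rounds to $e$. Define $\xi$ by $\Delta x_2-\Delta x_3=-(t+\xi)$. Then $\xi=\hat r-t'+O(\delta\mathbf u)$. Since $\mathbf u\tau\le\delta\mu$, we obtain

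$$|t+\xi|\ge\mathbf u,\qquad|\xi|\ge\mathbf u/4,\qquad\xi t>0\ \text{ if }|t|\ge\mu.\tag{23}$$

*The size of the step.* By (18b), $X^{-1}\Delta x+S^{-1}\Delta s=O(1)$. Positivity of the new iterate bounds the entries of $\alpha X^{-1}\Delta x$ and $\alpha S^{-1}\Delta s$ below by $-2$, so both vectors are $O(1)$. The first part of (23) then gives $\alpha=O(\mu/\mathbf u)$, and so $\alpha\rho=O(1)$.

By (18c), $(r_b^+,r_c^+)=(1-\alpha)(r_b,r_c)+O(\mathbf u)$. This fixes $C_2$, preserves the last part of (22), and gives $\zeta^+=(1-\alpha)\zeta+O(\mathbf u)$. We also have

$$1+p_i+q_i=1-\alpha+\frac{\alpha\sigma\mu}{x_is_i}+O(\mathbf u),\tag{24}$$

$$t^+-t=x_2p_2-x_3p_3=-\alpha(t+\xi)+O(\mathbf u\mu).\tag{25}$$

Let $\omega=1-\alpha+\alpha\sigma$. Since $p_1=0$, (24) gives

$$8\mu^+\ge s_1^+\ge(\gamma\omega-O(\mathbf u))\mu.\tag{26}$$

*The lower bound on $s_2$ and $s_3$.* Put $F_i=x_i/s_i=\Theta(\mu)$ for $i=2,3$. Combining (24) and (25) with $s_2q_2+s_3q_3=-\alpha\zeta+O(\mathbf u)$, we find

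$$(F_2+F_3)(s_2^+-s_2)=\alpha\xi+\alpha\sigma\mu(s_2^{-1}-s_3^{-1})-\alpha F_3\zeta+O(\mathbf u\mu).$$

Let $\kappa_2=\gamma/16$. If $s_2\le\kappa_2$, then $s_3\ge1$, $x_2\ge16\mu$, and $x_3\le8\mu$. Hence $\xi>0$ by (23), and

$$s_2^+-|\zeta^+|\ge s_2-|\zeta|-O(\mathbf u).\tag{27}$$

Suppose instead that $s_2>\kappa_2$. If $s_2^+<\kappa_2/2$, then $s_3$ increases by at least $\kappa_2/4$, so $q_3\ge\kappa_2/12$. Now (24) gives $\omega\ge\gamma\kappa_2/24$, and (26) gives $\mu^+\ge\gamma\omega\mu/16$. Also $x_2^+\le(2+1/\gamma)\,8\mu/\kappa_2$ by (24). Thus $s_2^+\ge\gamma\mu^+/x_2^+$ is bounded below by a positive function of $\gamma$ alone. Define $2\kappa_1$ as the smaller of this bound and $\kappa_2/2$.

Every step from $s_2>\kappa_2$ therefore ends with $s_2^+\ge2\kappa_1$, and the first step is of this kind. Applying (27) to the steps since the most recent such step gives

$$s_2^+\ge2\kappa_1-O((k+1)\mathbf u)\ge\kappa_1.$$

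The argument for $s_3$ is symmetric, so (22) is proved.

*The iteration count.* If $\alpha\le1/2$, then (26) gives $\mu=O(\mu^+)$. If $\alpha>1/2$, then (22), (23), (25), and (26) give

$$\mathbf u/8\le|t^+|+\omega|t|+O(\mathbf u\mu)=O(\mu^++\mathbf u\mu),$$

so $\mathbf u=O(\mu^+)$. Hence (10) holds.

For small $\mu/\mathbf u$, (24) gives (8) with $\ell=1$ and $\nu=O(\alpha+\mathbf u)$. By (23) and (25), $\alpha=O(h\mu/\mathbf u+\mu)$, which yields (11). Theorem 4.2 completes the proof. ■

Theorem 6.2 also applies to (21). Apart from the initial $O(\log(\mu_0/\mathbf u))$ iterations, the fastest admissible run on this problem therefore takes $\Theta((\mathbf u/\varepsilon)^2)$ iterations in the stated range.

## A Proof of Lemma 6.1

Let $\eta=\tau^2/\mu=\mu\rho^2$. Then $\mathbf u\le\tau\le\eta\le\eta\rho\le8\delta$. By (5) and Lemma 3.1, the diagonal entries of

$$G=X_B^{-1}S_B,\qquad F=X_NS_N^{-1}$$

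lie between $\gamma\mu/C_0^2$ and $K^2\eta/\gamma$. Since $|v_i|\le s_i/\gamma$, the error $f$ in the computed right-hand side of (2a) satisfies $\|f\|\le C'\mathbf u$, with $C'$ independent of $K$.

### A.1 The backward error

Let $T$ be the matrix in (2a), partitioned according to $(\lambda,x_B,x_N)$. We claim that the computed solution solves a system with matrix $T+E$, where $E$ need not be symmetric and

$$E=\begin{bmatrix}O(\mathbf u\eta)&O(\mathbf u)&O(\mathbf u)\\O(\mathbf u)&O(\mathbf u\eta)&0\\O(\mathbf u)&0&E_N\end{bmatrix},\qquad|E_N|\le O(\mathbf u)F^{-1}.\tag{28}$$

In case (i) of Assumption 2, $E=0$.

In case (ii), each solve with a pivot block has componentwise relative backward error $O(\mathbf u)$ [14, Lemma 6.4]. Under this condition, Higham's analysis of block $LDL^T$ factorization [7] bounds the backward errors of both the factorization and the solution by

$$O(\mathbf u)\big(|T|+|\hat L||\hat D||\hat L|^T\big).$$

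Here $\hat L$ and $\hat D$ are the computed factors, with the rows of $\hat L$ in their original order. A pivot block $H$ with multiplier rows $l_i^T$ contributes $|l_i|^T|H||l_j|$ to entry $(i,j)$ of $|\hat L||\hat D||\hat L|^T$. We follow these contributions through the three pivoting stages identified in [14, Theorem 7.1].

*Stage 1.* The entries of $-F^{-1}$ dominate all others and are taken as $1\times1$ pivots. They change only the $\lambda$ block, by $O(\eta)$. Their contributions have the pattern (28).

*Stage 2.* The remaining matrix has two diagonal blocks of size $O(\eta)$ and an off-diagonal block $B'$ whose singular values are $\Theta(1)$. Initially $B'=B$. While $B'$ is nonempty, the pivot is a $2\times2$ block containing its largest entry. This block and its inverse have diagonal entries $O(\eta)$ and off-diagonal entries $\Theta(1)$, also after relative perturbations of size $O(\mathbf u)$.

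List the $\lambda$ index of the pivot first. The multiplier row is then $(O(1),O(\eta))$ for every $\lambda$ index and $(O(\eta),O(1))$ for every $x_B$ index. The updates and contributions are therefore $O(\eta)$ in the diagonal blocks and $O(1)$ elsewhere.

The new $B'$ differs by $O(\eta^2+\mathbf u)$ from a Schur complement of the old one. Taking a Schur complement does not decrease the smallest singular value of a full-rank matrix. To see this for full column rank, extend a vector by the one component that makes the pivot row of the product vanish; for full row rank, transpose. Hence the stated form persists.

*Stage 3.* Once $B'$ is empty, the remaining matrix lies within one diagonal block and has size $O(\eta)$. The Bunch-Parlett method has bounded multipliers and bounded growth at each step, so the remaining contributions are $O(\eta)$.

This proves (28), provided that $\hat D$ is nonsingular. We verify that below.

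### A.2 The computed direction

We use an energy estimate of the kind familiar for quasidefinite matrices [12]. With $y,y'$ from (7), put

$$l=\Delta\lambda+y',\qquad w=\Delta x_B+y,\qquad Z=\|l\|+\|w\|.$$

By (6), $R=O(\tau)$; also $v_B=O(\tau)$. The last block row of the perturbed system gives

$$\Delta x_N=F\big(N^Tl+g+O(\mathbf uZ)\big),\qquad g=O(1).\tag{29}$$

The first two block rows become

$$NF(N^Tl+g)+B_1w=O(\tau+\mathbf u\eta Z),\tag{30a}$$

$$B_2^Tl-G(w-y)=O(\tau+\mathbf u\eta Z),\tag{30b}$$

where $B_1,B_2=B+O(\mathbf u)$. In particular,

$$\|Bw\|+\|B^Tl\|=O(\eta(1+Z)).\tag{31}$$

Let $\mathcal E^2=l^TNFN^Tl+w^TGw$. The lower bounds on $F$ and $G$ give $\|N^Tl\|+\|w\|=O(\mathcal E/\sqrt\mu)$. Since $A$ has full row rank and $\eta$ is small, (31) yields

$$Z=O(\mathcal E/\sqrt\mu+\eta).\tag{32}$$

Multiply (30a) by $l^T$ and (30b) by $w^T$, and subtract. The cross term $l^T(B_1-B_2)w$ vanishes in case (i). In case (ii), (31) and the full rank of $B$ give $\min(\|l\|,\|w\|)=O(\eta(1+Z))$, so the cross term is $O(\mathbf u\eta(Z+Z^2))$. In both cases, using (32) and $\tau/\sqrt\mu=\sqrt\eta$,

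$$\mathcal E^2=O(\sqrt\eta\,\mathcal E+\tau Z+\mathbf u\eta Z^2)=O(\sqrt\eta\,\mathcal E+\eta+\mathbf u\rho^2\mathcal E^2).$$

As $\mathbf u\rho^2\le\delta$ is small, we conclude that $\mathcal E=O(\sqrt\eta)$ and $Z=O(\rho)$.

The same argument, with zero right-hand side and $y=y'=0$, bounds every null vector of every matrix $T+E$ satisfying (28). All such matrices are therefore nonsingular. This includes $\hat L\hat D\hat L^T$, so the factorization does not break down.

By (29), both $G^{1/2}\Delta x_B$ and $F^{-1/2}\Delta x_N$ are $O(\sqrt\eta)$. Dividing their entries by $\sqrt{x_is_i}\ge\sqrt{\gamma\mu}$ gives $X^{-1}\Delta x=O(\rho)$. The rounding error in component $i$ of (2b) is then $O(\mathbf u\rho)s_i$. This proves (18a) and (18b). The product of $E$ with the computed solution is $O(\mathbf u\rho)$, which gives (18c).

In case (i), $A\Delta x=-\hat r_b$ exactly, and the second block row gives

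$$B^T\Delta\lambda+\Delta s_B+(r_c)_B=f_B+O(\delta\mathbf u).\tag{33}$$

In case (ii), $\Pi_b\ne0$ only if $|\mathcal B|<m$. Then (31) gives $w=O(\eta\rho)$, so $\Delta x=O(\delta)$, and the first block row of (28) yields (18e). Similarly, $\Pi_c\ne0$ only if $|\mathcal B|>m$. Then (31) gives $\Delta\lambda=O(\delta)$, and the second block row of (28) yields (33).

Since $\Pi_cB^T=0$, the left side of (18d) is at most $2\|f\|+O(\delta\mathbf u)$ in every case. We take $C_1=2C'+1$. ■
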